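\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\wh}{\widehat}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathcal{L}_2}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1 :} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Second order asymptotics of prediction in functional linear regression with functional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
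In the functional linear model $Y=SX+\varepsilon$, Crambes and Mas gave the leading term of the mean square error of the predictor built on $k$ principal components, with upper bounds for two remainders, for $k$ below $\sqrt n$. We compute both remainders. They are explicit in the eigenvalues and the fourth moments of the input, and our error bounds are optimal up to logarithms. For the usual spectra the expansion holds up to $k$ of order $n/\log^6n$, although the gap at the cut is then far below the sampling error. The scores may be dependent, the eigenvalues need not be convex and $S$ may be unbounded. For independent scores and eigenvalues $j^{-\alpha}$, the second order term of the variance is $\sigma^2\frac{\pi}{\alpha}\cot(\frac{\pi}{\alpha})\,k^2/n^2$. We deduce the critical smoothness of $S$ below which it is better to estimate the eigenfunctions than to use the true ones.
\end{abstract}

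\section{Introduction}

\subsection{The model}

When the covariate and the response of a regression are both curves, the simplest link between them is $Y(t)=\int\mathcal S(s,t)X(s)\,ds+\varepsilon(t)$; see Ramsay and Silverman (2005). We use its operator form. Let $H$ be a real separable Hilbert space of infinite dimension, let $X$ be a centered square integrable random element of $H$, and let
\begin{equation}\label{model}
Y=SX+\varepsilon,\qquad \EE(\varepsilon\mid X)=0,\qquad \EE(\|\varepsilon\|^2\mid X)=\sigma^2\in(0,\infty).
\end{equation}
A scalar response is a special case. The covariance operator $\Gamma=\EE(X\otimes X)$ is assumed injective, with eigenvalues $\la_1\ge\la_2\ge\dots>0$ and eigenvectors $e_j$. The scores $\xi_j=\la_j^{-1/2}\ip{X}{e_j}$ are uncorrelated with unit variance. We set
\[
\theta_j=\la_j\|Se_j\|^2,\qquad \Theta_k=\sum_{j>k}\theta_j .
\]
From $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ we wish to predict $SX_{n+1}$ at a new independent input $X_{n+1}$.

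The main theorem of Crambes and Mas (2009) concerns the mean square error $\mathcal R_n$ of the predictor which retains $k$ empirical principal components. It states that
\begin{equation}\label{CM}
\mathcal R_n=\sigma^2\frac kn+\Theta_k+A_n+B_n,
\end{equation}
with $A_n=O(k^2\la_k/n)$ and $B_n=O(k^2\log k/n^2)$. There $S$ is Hilbert--Schmidt, the scores are independent, the eigenvalues are convex and $(k\log k)^2/n\to0$.

The two leading terms of (\ref{CM}) would be the same if the $e_j$ were known. The whole effect of estimating them lies in $A_n+B_n$, and upper bounds give neither its size nor its sign. The aim of this paper is to determine $A_n$ and $B_n$, for nearly all $k$ below $n$.

\subsection{Estimation and regularization}

Let $\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$, with eigenelements $(\wh\la_j,\wh e_j)$ in decreasing order. As in practice, they are computed from the Gram matrix $(\ip{X_i}{X_{i'}})$, ties being broken by a measurable rule which depends on that matrix only. The regularized inverse and the predictor are
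\[
\Gamma_n^\dag=\sum_{j\le k,\ \wh\la_j>0}\wh\la_j^{-1}\,\wh e_j\otimes\wh e_j,\qquad
\wh S_nX_{n+1}=\frac1n\sum_{i=1}^n\ip{\Gamma_n^\dag X_i}{X_{n+1}}\,Y_i .
\]
This is the predictor of Crambes and Mas, with no modification. By (\ref{model}), its risk $\mathcal R_n=\EE\|\wh S_nX_{n+1}-SX_{n+1}\|^2$ satisfies (\ref{CM}) exactly with
\begin{align}
A_n&=\EE\Big\|SX_{n+1}-\frac1n\sum_{i=1}^n\ip{\Gamma_n^\dag X_i}{X_{n+1}}SX_i\Big\|^2-\Theta_k,\label{defA}\\
B_n&=\frac{\sigma^2}{n}\big(\EE\tr(\Gamma\Gamma_n^\dag)-k\big).\label{defB}
\end{align}
We denote by $\Pi_k$ and $\wh\Pi_k$ the projections on the first $k$ eigenvectors of $\Gamma$ and $\Gamma_n$, and put $Q=I-\Pi_k$, $\wh Q=I-\wh\Pi_k$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\infty$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\mathcal L_1}$. For a random vector, $\|Z\|_{L^p}=(\EE\|Z\|^p)^{1/p}$.

\subsection{Assumptions}

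\noindent\textbf{Assumption on $S$}

We only ask that $\sum_j\theta_j<\infty$, which means that $SX=\sum_j\ip X{e_j}Se_j$ converges in mean square. This allows the identity, multiplication operators and some unbounded operators.

\medskip\noindent\textbf{Assumptions on $X$}

There is a constant $\kappa\ge1$ such that the following two conditions hold.
\begin{itemize}
\item[(H1)] $\|\ip Xu\|_{L^p}\le\kappa p\,\|\Gamma^{1/2}u\|$ for all $u\in H$ and $p\ge2$.
\item[(H2)] Either (i) the scores are independent and $\la_j\ge\la_1e^{-\kappa j}$ for all $j$; or (ii) for some $\gamma\in(0,1]$, $\PP(|\ip Xu|\le s\|\Gamma^{1/2}u\|)\le(\kappa s)^\gamma$ for all $u\ne0$ and $s>0$.
\end{itemize}
By Bernstein's inequality, (H1) follows from the assumptions of Crambes and Mas. Their independent scores satisfy (H2)(i) for each of the spectra they list, and every Gaussian input satisfies (H2)(ii). Condition (H2) serves only to make $\Gamma_n^\dag$ integrable on an event of very small probability. It cannot simply be dropped, since the risk may then be infinite (Proposition \ref{sharp}).

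\medskip\noindent\textbf{Assumption on the spectrum of $\Gamma$}

We suppose that $\la_k>\la_{k+1}$, so that $\Pi_k$ is well defined, and set
\[
\tau=\frac{\la_k+\la_{k+1}}2,\qquad g_j=\frac{\tau}{|\la_j-\tau|},\qquad r_k=\sum_{j\ge1}\frac{\la_j}{|\la_j-\tau|}\ \ge k .
\]
The number $r_k$ is a variant of the relative rank of Jirak and Wahl (2018). Our condition will be that $r_k$ is smaller than $n$ by a logarithmic factor.

To see what this means, suppose that $j\la_j$ is nonincreasing, which is the property Crambes and Mas use in their proofs. Then $\la_j-\la_\ell\ge(1-j/\ell)\la_j$ for $j<\ell$. Hence, for $j\le k<\ell$,
\begin{equation}\label{gaps}
\la_j-\tau\ge\frac{\la_j}{2}\,\frac{k+1-j}{k+1},\qquad \tau-\la_\ell\ge\frac{\la_k}2\,\frac{\ell-k}{\ell},
\end{equation}
and $r_k\le Ck\log(k+1)+4\sum_{\ell>2k}\la_\ell/\la_k$. Thus $r_k=O(k\log k)$ for polynomial and exponential decay, and also for $\la_j=j^{-1}\log^{-1-\alpha}(j+1)$ with $\alpha>0$.

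\section{Asymptotic results}

We first introduce the two coefficients of the expansion. Let $E=\Gamma_n-\Gamma$, $R_z=(zI-\Gamma)^{-1}$ and
\[
Q_m=\frac1{2\pi\iota}\oint_{|z|=\tau}R_z(ER_z)^m\,dz .
\]
These are the terms of the formal perturbation series of $\wh Q$ (Kato, 1976). We never assume that this series converges.

\begin{definition}\label{coef}
Let $\mu_{j\ell}=\mathrm{Var}(\xi_j\xi_\ell)$, and $\rho_{j\ell}=\la_\ell/(\la_j-\la_\ell)$ for $j\le k<\ell$. We set
\begin{align*}
b_k&=\sum_{j,\ell\le k}\mu_{j\ell}-2\sum_{j\le k<\ell}\mu_{j\ell}\,\rho_{j\ell},\\
a_k(S)&=n\,\EE\Big[\|SQ_1\Gamma^{1/2}\|_{\HS}^2+2\ip{SQ\Gamma^{1/2}}{SQ_2\Gamma^{1/2}}_{\HS}\Big].
\end{align*}
\end{definition}

The bracket is quadratic in $E$, so $a_k(S)$ does not depend on $n$. It is defined first for Hilbert--Schmidt $S$, and the proofs show that it extends by continuity in $S\Gamma^{1/2}\in\HS$. It takes a simple form when
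\begin{equation}\label{orth}
\EE(\xi_j\xi_\ell\xi_p^2)=0\qquad\text{for all $j\neq\ell$ and all $p$}.
\end{equation}
This holds for independent scores, in which case $\mu_{j\ell}=1$ for $j\ne\ell$. It also holds for \emph{symmetric} scores, by which we mean that the law of $(\xi_j)_{j\ge1}$ is unchanged when the sign of any one score is reversed.

\subsection{Mean square prediction error to second order}

\begin{theorem}\label{main}
Assume (H1) and (H2). There are constants $c_0,C>0$, depending only on $\kappa$ and $\gamma$, such that the following holds whenever $n\ge3$ and $r_k\log^5n\le c_0n$.

(a) The remainders in (\ref{CM}) satisfy
\begin{align}
\Big|B_n-\sigma^2\frac{b_k}{n^2}\Big|&\le C\sigma^2\Big(\frac{r_k}n\Big)^3\log^2n,\label{mainB}\\
\Big|A_n-\frac{a_k(S)}n\Big|&\le C\Big(\frac{r_k}n\Big)^2\log^3n\ \sum_{j\ge1}\theta_jg_j^2.\label{mainA}
\end{align}

(b) Under (\ref{orth}),
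\begin{equation}\label{closed}
a_k(S)=\sum_{j\le k<\ell}\mu_{j\ell}\big\{\theta_\ell+\rho_{j\ell}^2(\theta_j-\theta_\ell)\big\}.
\end{equation}

(c) If the scores are symmetric, or if (\ref{orth}) holds and the $Se_j$ are orthogonal, the sum in (\ref{mainA}) may be replaced by
\[
\inf_{w\ge0}\Big\{\sum_{j\ge1}\Big|\theta_j-w\frac{\la_j}\tau\Big|\,g_j^2+w\,r_k\Big\}.
\]
\end{theorem}

For independent scores the approximation of $\mathcal R_n$ reads
\[
\Big(\sigma^2\frac kn+\Theta_k\Big)\Big(1+\frac kn\Big)+\frac{\sigma^2}{n^2}\sum_{j\le k}(\EE\xi_j^4-2)
+\frac1n\sum_{j\le k<\ell}\Big\{\rho_{j\ell}^2(\theta_j-\theta_\ell)-\frac{2\sigma^2}n\rho_{j\ell}\Big\}.
\]
The last sum describes the effect of the PCA. It exchanges signal between the two sides of the cut, and it lowers the variance. The weights $g_j$ are large near the cut, and part (c) says that they matter little when $\theta_j$ varies slowly there.

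For power laws the constants can be evaluated. For $\alpha>1$ and $1<\beta<2\alpha+1$, let
\[
U_\alpha=\frac\pi\alpha\cot\frac\pi\alpha,\qquad
J_{\alpha,\beta}=\int_0^1\!\!\int_1^\infty\frac{x^{-\beta}-y^{-\beta}}{\big((y/x)^\alpha-1\big)^2}\,dy\,dx .
\]

\begin{corollary}\label{power}
Let the scores be independent and satisfy (H1). Suppose that $j\la_j$ is nonincreasing and that
\[
\la_j=c_1j^{-\alpha}(1+O(1/j)),\qquad \theta_j=c_2j^{-\beta}(1+O(1/j)),
\]
with $c_1,c_2>0$, $\alpha>1$ and $1<\beta<2\alpha+1$. If $\beta\le2$, suppose also that the scores are symmetric. When $k\to\infty$ and $k\log^6n/n\to0$,
\[
\mathcal R_n=\sigma^2\frac kn\Big\{1+\big(U_\alpha+o(1)\big)\frac kn\Big\}
+\Theta_k\Big\{1+\big(1+(\beta-1)J_{\alpha,\beta}+o(1)\big)\frac kn\Big\}.
\]
\end{corollary}

A Hilbert--Schmidt operator has $\beta>\alpha+1>2$, so it needs no symmetry. The formula is the same on both sides of $k=\sqrt n$. Yet beyond that point the relative gap $(\la_k-\la_{k+1})/\la_k\asymp1/k$ is smaller than the relative sampling error $n^{-1/2}$.

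We can now compare $\wh S_n$ with least squares on the true scores $\xi_1,\dots,\xi_k$, whose risk we call $\mathcal R_n^*$. To first order the two cannot be told apart, and the best $k$ satisfies $\theta_k\sim\sigma^2/n$.

\begin{corollary}\label{oracle}
In Corollary \ref{power}, let $X$ be Gaussian and $\theta_k\sim\sigma^2/n$. Then
\[
\frac{n^2}{\sigma^2k^2}\,(\mathcal R_n-\mathcal R_n^*)\longrightarrow J_{\alpha,\beta}+U_\alpha-1 .
\]
There is a unique $\beta_\alpha\in(\alpha,2\alpha+1)$ such that this limit is negative for $\beta<\beta_\alpha$ and positive for $\beta>\beta_\alpha$.
\end{corollary}

As an example, let $X$ be a Brownian motion on $[0,1]$ and $(Sx)(t)=\int_t^1x(s)ds$. Then $\la_j=\pi^{-2}(j-1/2)^{-2}$, $\theta_j=\la_j^2$, $U_2=0$ and $J_{2,4}=2/3$. The best $k$ is of order $n^{1/4}$ and the risk is of order $n^{-3/4}$. The remainder bound in (\ref{CM}) is of order $n^{-1}$, whereas Theorem \ref{main} gives the risk to within $O(n^{-9/4}\log^6n)$. The estimated eigenfunctions do better than the true ones, by about $\sigma^2k^2/(3n^2)$.

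\begin{remark}
The second order term is not a function of $\Gamma$, $S$ and $\sigma$ alone. Let $X=\Lambda X_0$, with $X_0$ Gaussian and $\Lambda$ an independent real variable, bounded away from $0$ and $\infty$, with $\EE\Lambda^2=1$. Then $\mu_{j\ell}=\EE\Lambda^4$ for $j\ne\ell$. The proof of Corollary \ref{power} applies, and both second order constants are multiplied by $\EE\Lambda^4$.
\end{remark}

\subsection{Optimality of the remainders}

The first part of the next result gives the exact constant in the bound of Crambes and Mas for $A_n$. The next two show that (\ref{mainA}) and (\ref{mainB}) can only be improved by logarithms. The last one explains why we added (H2).

\begin{proposition}\label{sharp}
(i) Let the scores be independent and satisfy (H1), let $\la_j=j^{-\alpha}$ with $\alpha>1$, and let $k\to\infty$ with $k\log^6n/n\to0$. Then $\sup_{\|S\|_{\HS}\le1}|A_n|=o(k/n)$. If moreover $k^2\log^5n/n\to0$, then
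\[
\sup_{\|S\|_{\HS}\le1}|A_n|\sim\frac{\pi^2}{6\alpha^2}\,\frac{k^2\la_k}{n}.
\]

(ii) For the same input, take $k=\lceil M\sqrt n\rceil$ with $M$ a large constant, and $S=e_k\otimes e_k$. For large $n$ the two sides of (\ref{mainA}) differ by a factor $O(\log^5n)$.

(iii) For all $k$ and $n\ge k+2$ there is a Gaussian input with $r_k\le3k$ for which the left side of (\ref{mainB}) is at least $\sigma^2k^3/n^3$.

(iv) There is an input with i.i.d.\ bounded scores and convex eigenvalues for which $\mathcal R_n=\infty$ for all $n$ and all $k\ge1$.
\end{proposition}

\subsection{Comparison with existing results - Conclusion}

Much of the literature on this estimator deals with rates of convergence, as in Cai and Hall (2006), Brunel, Mas and Roche (2016) and, for functional outputs, Imaizumi and Kato (2018). Hucker and Wahl (2022) bound the prediction error with no gap condition, for $k$ up to a multiple of $n$. Kim, Fu, Bartlett, Lee and Wu (2026) sharpen these bounds for independent sub-Gaussian scores and add lower bounds for Gaussian inputs. These results hold up to multiplicative constants, so they do not reach the terms computed here.

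Exact formulas have come from random matrix theory. Green and Romanov (2024) find the limit of the risk when the dimension is proportional to $n$. In our regime that limit would be zero. In infinite dimension, Li, Gan, Shi and Lin (2024) and Cheng (2026) obtain equivalents of the risk for analytic spectral filters, a class which does not contain a sharp cut inside the spectrum. The closest precursor of (\ref{closed}) that we know is due to Helland and Alm\o y (1994). They give the $1/n$ term of the prediction error in fixed dimension, for Gaussian data with few relevant components. We know of no earlier second order expansion with $k\to\infty$.

Several tools are borrowed. Weighting $E$ by square roots of the resolvent goes back to Cardot, Mas and Sarda (2007), and was developed by Mas and Ruymgaart (2015) and Wahl (2019). In those works the contour must separate the empirical eigenvalues, which for polynomial decay confines $k$ below $\sqrt n$. We replace the contour integral by a trapezoidal sum whose nodes avoid the real axis near the cut. This rational filter is classical in numerical linear algebra (Di Napoli, Polizzi and Saad, 2013; Austin, Kravanja and Trefethen, 2014). The new point is that a mesh of order $r_k\log n/n$ is coarse enough for the resolvent expansion to converge at every node, and fine enough to affect the risk only at third order. The use of $\tr(\wh Q-Q)=0$ in part (c) follows Rei\ss\ and Wahl (2020).

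We have not tried to optimize the logarithms. In particular, for the least favourable $S$ and for $k$ within logarithmic factors of $\sqrt n$, we recover the bound on $A_n$ stated by Crambes and Mas only up to a power of $\log n$. We do not know whether symmetry can be dropped in Corollary \ref{power} when $\beta\le2$. Finally, $\EE(\|\varepsilon\|^2\mid X)$ is taken constant, as it implicitly is in their computation of the variance.

\section{Mathematical derivations}

Until the end of the proof of Theorem \ref{main} we work under its hypotheses, with $c_0$ as small as needed. The letters $c$ and $C$ denote positive constants depending only on $\kappa$ and $\gamma$. Replacing $(X,S)$ by $(X/\sqrt\tau,\sqrt\tau S)$, we assume that $\tau=1$. We write
\[
r=r_k,\qquad t=r/n,\qquad L=\log n,
\]
so that $t\ge1/n$ and $tL^5\le c_0$. Operators are extended to the complexification of $H$ when necessary.

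\subsection{Preliminary material}

For $|z|=1$ put $y=y_z=|z-1|$ and $D_z=|R_z|^{1/2}$. The operator $D_z$ is diagonal in the basis $(e_j)$, positive, bounded and boundedly invertible. Let
\[
D=D_1,\qquad \|v\|_*^2=\|\Gamma^{1/2}R_1v\|^2=\sum_j\la_jg_j^2|\ip v{e_j}|^2 .
\]
Note that $\tr(\Gamma D^2)=r$. For $x\ge0$ we have $|z-x|^2=(1-x)^2+xy^2$. Hence $|z-x|\ge|1-x|$ and $|z-x|\ge(1+x)y/2$. This gives the following bounds, which we use throughout:
\begin{equation}\label{geom}
\begin{gathered}
\|D^{-1}D_z\|_\infty\le1,\qquad \|D^{-1}R_zD^{-1}\|_\infty\le1,\qquad \|\Gamma^{1/2}R_zv\|\le\|v\|_*,\\
\|R_z\|_\infty\le2/y,\qquad \|\Gamma^{1/2}D_z\|_\infty^2=\|\Gamma R_z\|_\infty\le\min(2/y,\,n).
\end{gathered}
\end{equation}

\begin{lemma}\label{mom}
For nonrandom vectors $x,x'$,
\[
\|DEx\|_{L^2}\le C\sqrt t\,\|\Gamma^{1/2}x\|,\qquad \EE\|DED\|_{\HS}^2\le Crt .
\]
Moreover the following bounds hold, also for a sample of size one:
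\begin{gather*}
\|\ip{x'}{Ex}\|_{L^8}\le C\|\Gamma^{1/2}x\|\,\|\Gamma^{1/2}x'\|,\qquad \|\Gamma_n^{1/2}x\|_{L^8}\le C\|\Gamma^{1/2}x\|,\\
\|DEx\|_{L^8}\le C\sqrt r\,\|\Gamma^{1/2}x\|,\qquad \big\|\,\|DED\|_{\mathcal L_1}\big\|_{L^8}\le Cr .
\end{gather*}
\end{lemma}

\begin{pf}
By (H1) and Minkowski's inequality in $L^{p/2}$, every bounded operator $T$ satisfies
\begin{equation}\label{mink}
\|TX\|_{L^p}\le\kappa p\,\|T\Gamma^{1/2}\|_{\HS}.
\end{equation}
In particular $\|DX\|_{L^p}\le\kappa p\sqrt r$. H\"older's inequality gives the $L^8$ bounds for one observation, and Minkowski's inequality extends them to averages. The first two bounds follow because variances of independent vectors add.
\end{pf}

Let $E^\circ=X\otimes X-\Gamma$. Since $E$ is the average of $n$ independent centered copies of $E^\circ$, every trilinear form $\Phi$ considered below satisfies
\begin{equation}\label{cubic}
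\EE\,\Phi(E,E,E)=n^{-2}\,\EE\,\Phi(E^\circ,E^\circ,E^\circ).
\end{equation}

We now discretize the unit circle. With a constant $C_0\ge1$ to be fixed in Lemma \ref{event}, let
\[
N=\lfloor1/(C_0tL)\rfloor,\qquad \eta=1/N,\qquad \mathcal Z=\{z:z^N=-1\},\qquad \zeta=e^{\iota\pi/N}.
\]
For small $c_0$ we have $4\le N\le n$ and $C_0tL\le\eta\le2C_0tL$. We write $\av\psi=N^{-1}\sum_{z\in\mathcal Z}\psi(z)$, and $\int\psi$ for the mean of $\psi$ over the unit circle. Then
\begin{equation}\label{nodes}
y_z\ge2\eta\ \text{ on }\mathcal Z,\qquad y_\zeta\le\pi\eta,\qquad \av(1/y)\le CL,\qquad \int\min(2/y,n)\le CL .
\end{equation}
Partial fractions give the filter
\begin{equation}\label{filter}
q(x):=\frac1{1+x^N}=\av\frac z{z-x}=1+x\,\av\frac1{z-x}.
\end{equation}

\begin{lemma}\label{quad}
Let $\psi$ be a $C^1$ map from the unit circle to a Banach space, with $\|\psi(z)\|\le M$ and $\|\psi'(z)\|\le M/y_z$. Then $\|\av\psi-\int\psi\|\le CM\eta L$.
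\end{lemma}

\begin{pf}
The nodes are the midpoints of $N$ equal arcs. The two arcs which end at $1$ contribute at most $4M/N$. On any other arc the oscillation of $\psi$ is at most the integral of $\|\psi'\|$ over that arc. These arcs contribute at most $CN^{-1}\int_{2\pi/N}^{\pi}M\phi^{-1}d\phi$.
\end{pf}

In each application of this lemma, differentiation either acts on a factor $z$ or replaces one $R_z$ by $-R_z^2$. The extra $R_z$ commutes with $\Gamma$ and $D$ and has norm at most $2/y$. So the argument which bounds $\psi$ also gives the required bound on $\psi'$.

Set $W_z=D_zED_z$ and
\[
\Omega=\big\{\|W_z\|_\infty^2\le\eta/(2y_z)\ \text{ for all }z\in\mathcal Z\big\}.
\]

\begin{lemma}\label{event}
If $C_0$ is large enough, $\PP(\Omega^c)\le Cn^{-20}$.
\end{lemma}

\begin{pf}
We use Theorem 7.7.1 of Tropp (2015). Let $U_i$ be independent centered symmetric matrices with $\|U_i\|_\infty\le M$ and $\sum_i\EE U_i^2\le V$. Then, for $s\ge\|V\|_\infty^{1/2}+M/3$,
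\[
\PP\Big(\Big\|\sum_iU_i\Big\|_\infty>s\Big)\le\frac{8\tr V}{\|V\|_\infty}\exp\Big(-\frac{s^2/2}{\|V\|_\infty+Ms/3}\Big).
\]
This extends to operators with $V$ of trace class, by compression to the span of $e_1,\dots,e_p$ and passage to the limit.

Take $M=\sqrt{nr/L}$ and $p=50L$. By (\ref{mink}),
\[
\PP(\|DX\|^2>M)\le\big(\kappa^2p^2\sqrt{tL}\big)^{p/2}\le n^{-25},
\]
because $L^2\sqrt{tL}\le\sqrt{c_0}$. Fix $z\in\mathcal Z$, and let $U_i$ be the centered version of $(D_zX_i\otimes D_zX_i)\mathbf 1\{\|DX_i\|^2\le M\}$. Then $\|U_i\|_\infty\le M$. By (H1) and the Cauchy--Schwarz inequality we may take $V=Cnr\,\Gamma D_z^2$. We have $\|V\|_\infty\le Cnr/y$. Also $\tr V/\|V\|_\infty\le2r$, because $\la_1/|z-\la_1|\ge1/2$.

With $s=C_1\sqrt{nrL/y}$ and $C_1$ large, the probability is at most $16r\,e^{-cC_1L}\le Cn^{-21}$. The truncation moves the mean by at most $Crn^{-12}\le C\sqrt t$. A union bound over the nodes and the observations shows that, with probability at least $1-Cn^{-20}$, $\|W_z\|_\infty^2\le C_2tL/y_z$ on $\mathcal Z$. The constant $C_2$ does not depend on $C_0$, and we take $C_0=\max(1,2C_2)$.
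\end{pf}

The next lemma replaces the separation of the empirical eigenvalues. Many of them may cross the unit circle, but only inside a window of width $O(\eta)$. Write $\wh R_z=(zI-\Gamma_n)^{-1}$ and $G=\wh Q-q(\Gamma_n)$.

\begin{lemma}\label{window}
On $\Omega$ we have $\|D_z^{-1}\wh R_zD_z^{-1}\|_\infty\le2$ for $z\in\mathcal Z$, and
\[
\wh\la_k\ge1-2\eta,\qquad \wh\la_{k+1}\le1+2\eta,\qquad \|\Gamma^{1/2}\wh Q\|_\infty^2\le4 .
\]
Moreover $G=\sum_{i:\wh\la_i>0}h_i\,\wh e_i\otimes\wh e_i$, with
\begin{equation}\label{h}
|h_i|\le C\min(1,\wh\la_i)^2\,\frac{\eta^2}{|\zeta-\wh\la_i|^2}.
\end{equation}
\end{lemma}

\begin{pf}
The operator $D_z(zI-\Gamma_n)D_z$ is a unitary operator minus $W_z$, and $\|W_z\|_\infty\le1/2$ by (\ref{nodes}). This gives the first claim.

For a unit vector $x$,
\[
|\ip x{Ex}|\le\tfrac12\ip x{|\zeta I-\Gamma|x}\le\tfrac12\ip x{|I-\Gamma|x}+2\eta .
\]
So $\ip x{\Gamma_nx}\ge1-2\eta$ on the range of $\Pi_k$, and $\ip x{\Gamma_nx}\le1+2\eta$ on that of $Q$. The min-max principle gives the two eigenvalue bounds. Since $|\zeta I-\Gamma|\le I+\Gamma$, we also get $\Gamma\le2\Gamma_n+I$. Hence $\|\Gamma^{1/2}\wh Q\|_\infty^2\le2\wh\la_{k+1}+1\le4$.

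The operator $G$ vanishes on $\ker\Gamma_n$, and $h_i=\mathbf 1\{i>k\}-q(x)$ with $x=\wh\la_i$. If $i>k$ and $x\le1$, or if $i\le k$ and $x\ge1$, then $|h_i|\le\min(x,1/x)^N$. In the other cases $|x-1|\le2\eta$, so that $|h_i|\le1\le C\min(x,1/x)^N$. Now $x^N\le x^2e^{-N(1-x)/2}$ for $x\le1$, and $x^{-N}\le(1+N(x-1)/2)^{-2}$ for $x\ge1$. Since $|\zeta-x|/\eta\le\pi+N|1-x|$, (\ref{h}) follows.
\end{pf}

It remains to control $\Omega^c$. This is the only place where (H2) is used. Let
\[
\Delta=\wh Q-Q,\qquad \Xi=1+\wh\la_k^{-1}+\|\Gamma^{1/2}\wh Q\|_\infty^2+\tr(\Gamma\Gamma_n^\dag).
\]

\begin{lemma}\label{crude}
We have $\|\Xi\|_{L^4}\le Cn^2$. In particular $\wh\la_k>0$ almost surely. Moreover, for all $v\in H$ and $j\geq1$,
\[
\|\Gamma^{1/2}\Delta v\|_{L^4}\le Cn^2\|v\|_*,\qquad \|\ip{e_j}{\Delta e_j}\|_{L^2}\le Cn^2\|e_j\|_*^2 .
\]
\end{lemma}

\begin{pf}
Let $s_m$ be the smallest eigenvalue of the empirical second moment matrix of the $k$ scores $(\xi_j)_{(m-1)k<j\le mk}$. By the min-max principle $\wh\la_k\ge s_m\la_{mk}$, and in particular $\wh\la_k\ge s_1$. Let $T=\tr(Q\Gamma_n)$. Then $\wh\la_{k+1}\le T$, and $\|T\|_{L^8}\le Cr$ by (\ref{mink}). When $s_1>0$, every unit vector $x$ satisfies
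\[
\|\Gamma^{1/2}x\|^2\le1+s_1^{-1}\|\Gamma_n^{1/2}\Pi_kx\|^2\le1+2s_1^{-1}\big(\|\Gamma_n^{1/2}x\|^2+T\big).
\]
Applying this to $\wh e_1,\dots,\wh e_k$ and on the range of $\wh Q$, we obtain
\begin{equation}\label{Xi}
\Xi\le Ck(1+T)(1+s_1^{-2}).
\end{equation}

Under (H2)(ii), Theorem 4 of Mourtada (2022) states that $\PP(s_1\le s)\le(C's)^{\gamma n/6}$ for all $s\in(0,1)$, provided $n\ge6k/\gamma$, where $C'$ depends only on $\kappa$ and $\gamma$. Thus $\EE s_1^{-16}\le C$, and (\ref{Xi}) gives $\|\Xi\|_{L^4}\le Ckr$.

Under (H2)(i) we use Theorem 1.1 of Oliveira (2016). For isotropic vectors in $\mathbb R^k$ whose unit marginals have fourth moment at most $h^2$, it states that the smallest eigenvalue is at least $1-9h\sqrt{(k+2\log(2/\delta))/n}$ with probability at least $1-\delta$. Hence $\PP(s_m<1/2)\le e^{-cn}$. The $s_m$ are independent, so the first index $m^*$ with $s_{m^*}\ge1/2$ satisfies $\PP(m^*\ge m)\le e^{-cn(m-1)}$. On $\{m^*=1\}$ we use (\ref{Xi}). On $\{m^*\ge2\}$, the inequalities $1<\la_1\le e^{2\kappa k}$ and $\wh\la_k\ge\la_1e^{-\kappa m^*k}/2$ give
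\[
\Xi\le1+\la_1+(1+k\la_1)/\wh\la_k\le Ck\,e^{\kappa m^*k}.
\]
Since $k\le c_0n$, we have $\sum_{m\ge2}e^{4\kappa mk-cn(m-1)}\le C$. This proves the first claim.

Next, $\Delta=\wh Q\Pi_k-\wh\Pi_kQ$. Both $\|\Gamma^{-1/2}\Pi_kv\|$ and $\|\Gamma^{1/2}Qv\|$ are at most $\|v\|_*$. Writing $\wh\Pi_k=(\Gamma_n^\dag)^{1/2}\Gamma_n^{1/2}$, we get
\[
\|\Gamma^{1/2}\Delta v\|\le\Xi\,\|v\|_*+\Xi^{1/2}\|\Gamma_n^{1/2}Qv\| .
\]
Finally $|\ip{e_j}{\Delta e_j}|$ equals $\|\wh Qe_j\|^2\le\Xi/\la_j$ for $j\le k$, and $\|\wh\Pi_ke_j\|^2\le\Xi\|\Gamma_n^{1/2}e_j\|^2$ for $j>k$. H\"older's inequality and Lemma \ref{mom} conclude the proof.
\end{pf}

By Lemma \ref{event} and the Cauchy--Schwarz inequality, any scalar random variable $\Lambda$ with $\|\Lambda\|_{L^2}\le Cn^4$ satisfies
\begin{equation}\label{transfer}
|\EE\Lambda|\le\EE(|\Lambda|\mathbf 1_\Omega)+Ct^2 .
\end{equation}

\subsection{Proofs of the main results}

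We begin with the variance.

\begin{proposition}\label{variance}
We have $|\EE\tr(\Gamma\Gamma_n^\dag)-k-b_k/n|\le Crt^2L^2$.
\end{proposition}

\begin{pf}
Define $\Lambda$ by
\[
\tr(\Gamma\Gamma_n^\dag)-k=\sum_{m=1}^3\av\tr\big[(ER_z)^m\big]+\Lambda .
\]
Since $|\tr[(ER_z)^m]|\le\|DED\|_{\mathcal L_1}^m$, Lemmas \ref{mom} and \ref{crude} give $\|\Lambda\|_{L^2}\le Cn^3$.

On $\Omega$ the left side equals $-\tr(E\Gamma_n^\dag)$. By (\ref{filter}),
\[
-\Gamma_n^\dag=\av\wh R_z+\sum_i\frac{h_i}{\wh\la_i}\,\wh e_i\otimes\wh e_i .
\]
Iterating $\wh R_z=R_z+\wh R_zER_z$, we find
\begin{equation}\label{Lam}
\Lambda=\av\tr\big[E\wh R_z(ER_z)^3\big]+\sum_i\frac{h_i}{\wh\la_i}\ip{\wh e_i}{E\wh e_i}.
\end{equation}
The trace in (\ref{Lam}) has modulus at most $2\|W_z\|_\infty^2\|W_z\|_{\HS}^2\le(\eta/y)\|DED\|_{\HS}^2$. By (\ref{nodes}) and Lemma \ref{mom}, its contribution to $\EE(|\Lambda|\mathbf 1_\Omega)$ is at most $C\eta Lrt$.

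For the second term, $\wh e_i=(\zeta-\wh\la_i)\wh R_\zeta\wh e_i$, so Lemma \ref{window} gives
\[
|\ip{\wh e_i}{E\wh e_i}|\le\tfrac12\|D_\zeta^{-1}\wh e_i\|^2\le2|\zeta-\wh\la_i|^2\,\|D_\zeta\wh e_i\|^2 .
\]
By (\ref{h}) the sum in (\ref{Lam}) is at most $C\eta^2\sum_i\wh\la_i\|D_\zeta\wh e_i\|^2=C\eta^2\tr(\Gamma_nD_\zeta^2)$ in modulus. The mean of this bound is at most $C\eta^2r$. By (\ref{transfer}), $|\EE\Lambda|\le Crt^2L^2$.

The term $m=1$ has mean zero. By (\ref{cubic}) and Lemma \ref{mom}, the mean of the term $m=3$ has modulus at most $Cr^3/n^2=Crt^2$. For $m=2$,
\[
\psi(z):=\EE\tr\big[(ER_z)^2\big]=\frac1n\sum_{j,\ell}\mu_{j\ell}\,\frac{\la_j}{z-\la_j}\,\frac{\la_\ell}{z-\la_\ell}.
\]
The $\mu_{j\ell}$ are bounded, so Lemma \ref{quad} applies with $M=Crt$ and gives $|\av\psi-\int\psi|\le Crt^2L^2$. On the unit circle, $\la_j/(z-\la_j)$ equals $-\sum_{p\ge0}(z/\la_j)^p$ for $j\le k$, and $\sum_{p\ge1}(\la_j/z)^p$ for $j>k$. The mean of the product of two such factors is therefore $1$ if $j,\ell\le k$, it is $0$ if $j,\ell>k$, and it is $-\rho_{j\ell}$ if $j\le k<\ell$. Hence $\int\psi=b_k/n$.
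\end{pf}

We turn to the bias. Since $Q_m=\int zR_z(ER_z)^m$, its discrete counterpart is $F_m=\av\,zR_z(ER_z)^m$. This operator is real and self-adjoint, because $\mathcal Z$ is stable under conjugation. Let
\[
Z_m=\Delta-F_1-\dots-F_{m-1},\qquad K_z(v)=\|DER_zv\| .
\]
By Lemma \ref{mom} and (\ref{geom}),
\begin{equation}\label{K}
\|K_z(v)\|_{L^2}\le C\sqrt t\,\|v\|_* .
\end{equation}

\begin{lemma}\label{rem}
Let $u,v\in H$ be nonrandom, with $\|u\|_*,\|v\|_*\le1$. Then
\[
\|\mathbf 1_\Omega\Gamma^{1/2}Z_2v\|_{L^2}\le CtL^{3/2},\quad
\|\mathbf 1_\Omega D^{-1}Z_3v\|_{L^2}\le Ct^{3/2}L^2,\quad
\EE\big(\mathbf 1_\Omega|\ip u{Z_4v}|\big)\le Ct^2L^2 .
\]
\end{lemma}

\begin{pf}
We work on $\Omega$. With $G_0=Q-q(\Gamma)$, (\ref{filter}) and the resolvent identity give
\[
Z_m=G-G_0+\av\,z\wh R_z(ER_z)^m .
\]

\emph{The last term.} By Lemma \ref{window} and the definition of $\Omega$,
\[
\|D_z^{-1}\wh R_z(ER_z)^mv\|\le2(\eta/y)^{(m-1)/2}K_z(v).
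\]
Using (\ref{geom}) and the identity $\wh R_zER_z=R_zE\wh R_z$, we deduce
\begin{gather*}
\|\Gamma^{1/2}\wh R_z(ER_z)^2v\|\le\frac{C\sqrt\eta}yK_z(v),\qquad
\|D^{-1}\wh R_z(ER_z)^3v\|\le\frac{2\eta}yK_z(v),\\
|\ip u{\wh R_z(ER_z)^4v}|\le\frac{2\eta}yK_{\bar z}(u)K_z(v).
\end{gather*}
By (\ref{nodes}) and (\ref{K}), the contributions to the three quantities of the lemma are at most $C\sqrt{\eta t}\,L$, $C\eta\sqrt t\,L$ and $C\eta tL$.

\emph{The term $G$.} Let $\nu(x)=\|\Gamma_n^{1/2}\wh R_\zeta x\|$. By (\ref{h}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{G}
|\ip x{Gx'}|\le C\eta^2\,\nu(x)\,\nu(x')\qquad\text{for all }x,x'.
\end{equation}
We have $\|\Gamma_n^{1/2}D_\zeta\|_\infty^2\le\|\Gamma D_\zeta^2\|_\infty+1/2\le2/\eta$. With Lemma \ref{window} this yields
\begin{equation}\label{nu}
\nu(x)\le C\eta^{-1/2}\|D_\zeta x\|\qquad\text{for all }x .
\end{equation}
In (\ref{G}) take $x'=v$ and $x=\Gamma^{1/2}x_0$ or $x=D^{-1}x_0$, and maximize over unit vectors $x_0$. By (\ref{nu}) and (\ref{geom}),
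\[
\|\Gamma^{1/2}Gv\|\le C\eta\,\nu(v),\qquad \|D^{-1}Gv\|\le C\eta^{3/2}\nu(v).
\]
For nonrandom $v$ there is a better bound than (\ref{nu}). The resolvent identity gives
\[
\nu(v)\le\|\Gamma_n^{1/2}R_\zeta v\|+\nu(ER_\zeta v)\le\|\Gamma_n^{1/2}R_\zeta v\|+C\eta^{-1/2}K_\zeta(v).
\]
Since $t\le\eta$, it follows that $\|\mathbf 1_\Omega\nu(v)\|_{L^2}\le C$, and likewise for $u$. The three contributions of $G$ are thus at most $C\eta$, $C\eta^{3/2}$ and $C\eta^2$.

The term $G_0$ is the case $E=0$ of the same argument. We conclude with $\eta\le CtL$.
\end{pf}

\begin{proposition}\label{bias}
If $v\in H$ and $u=\Gamma Qv$, or if $u=v=e_j$, then
\begin{equation}\label{lin}
|\EE\ip u{\Delta v}-\EE\ip u{Q_2v}|\le Ct^2L^2\|v\|_*^2 .
\end{equation}
For all $v\in H$,
\begin{equation}\label{sq}
\big|\EE\|\Gamma^{1/2}\Delta v\|^2-\EE\|\Gamma^{1/2}Q_1v\|^2\big|\le Ct^2L^3\|v\|_*^2 .
\end{equation}
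\end{proposition}

\begin{pf}
By homogeneity we take $\|v\|_*=1$, so that $\|u\|_*\le1$. From (\ref{geom}),
\begin{equation}\label{poly}
\begin{gathered}
|\ip u{R_z(ER_z)^mv}|\le K_{\bar z}(u)\,\|DED\|_\infty^{m-2}K_z(v)\quad(m\ge2),\\
\|D^{-1}R_z(ER_z)^mv\|\le\|DED\|_\infty^{m-1}K_z(v)\quad(m\ge1),\\
\|D\Gamma R_zER_zv\|\le\min(2/y,n)\,K_z(v).
\end{gathered}
\end{equation}

For (\ref{lin}), write $\ip u{\Delta v}=\sum_{m=1}^3\ip u{F_mv}+\ip u{Z_4v}$. By Lemmas \ref{mom} and \ref{crude} and by (\ref{poly}), all the terms but the last have $L^2$ norm at most $Cn^4$. Hence so has the last. Then (\ref{transfer}) and Lemma \ref{rem} give $|\EE\ip u{Z_4v}|\le Ct^2L^2$.

The term $m=1$ is centered. By (\ref{cubic}), (\ref{poly}) and Lemma \ref{mom}, $|\EE\ip u{F_3v}|\le Cr^2/n^2=Ct^2$. For $m=2$ we apply Lemma \ref{quad} to $\psi(z)=\EE\ip u{zR_z(ER_z)^2v}$, with $M=Ct$ by (\ref{K}) and (\ref{poly}). It gives $|\EE\ip u{(F_2-Q_2)v}|\le Ct\eta L$. This proves (\ref{lin}).

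For (\ref{sq}), we use $\Delta=F_1+Z_2$ and $Z_2=F_2+Z_3$:
\[
\|\Gamma^{1/2}\Delta v\|^2=\ip{\Gamma F_1v}{F_1v}+2\ip{\Gamma F_1v}{F_2v}+\Lambda,\qquad
\Lambda=2\ip{\Gamma F_1v}{Z_3v}+\|\Gamma^{1/2}Z_2v\|^2 .
\]
We bound each inner product by $|\ip x{x'}|\le\|Dx\|\,\|D^{-1}x'\|$. As before, $\|\Lambda\|_{L^2}\le Cn^4$ by difference. From (\ref{poly}), (\ref{nodes}) and (\ref{K}),
\begin{equation}\label{F1}
\|D\Gamma F_1v\|_{L^2}+\|D\Gamma Q_1v\|_{L^2}\le C\sqrt t\,L .
\end{equation}
Together with Lemma \ref{rem} and (\ref{transfer}), this gives $|\EE\Lambda|\le Ct^2L^3$. The term $\ip{\Gamma F_1v}{F_2v}$ is cubic in $E$. By (\ref{cubic}) and (\ref{poly}), its mean has modulus at most $CLr^2/n^2$.

Finally we apply Lemma \ref{quad} to $\psi(z)=zD^{-1}R_zER_zv$, in the space of square integrable random vectors, with $M=C\sqrt t$. This gives $\|D^{-1}(F_1-Q_1)v\|_{L^2}\le C\sqrt t\,\eta L$. By (\ref{F1}),
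\[
\big|\EE\ip{\Gamma F_1v}{F_1v}-\EE\ip{\Gamma Q_1v}{Q_1v}\big|
=\big|\EE\ip{D\Gamma(F_1+Q_1)v}{D^{-1}(F_1-Q_1)v}\big|\le Ct\eta L^2,
\]
and (\ref{sq}) follows.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
(a) Proposition \ref{variance} and (\ref{defB}) give (\ref{mainB}). Consider the self-adjoint operators
\[
\mathcal A=\EE(Q_1\Gamma Q_1+Q\Gamma Q_2+Q_2\Gamma Q),\qquad
\mathcal M=\EE(\wh Q\Gamma\wh Q)-Q\Gamma-\mathcal A .
\]
Since $\|\Gamma^{1/2}\wh Qv\|^2=\|\Gamma^{1/2}Qv\|^2+2\ip{\Gamma Qv}{\Delta v}+\|\Gamma^{1/2}\Delta v\|^2$, Proposition \ref{bias} shows that
\begin{equation}\label{M}
|\ip v{\mathcal Mv}|\le Ct^2L^3\|v\|_*^2\qquad(v\in H).
\end{equation}
Let $S$ be Hilbert--Schmidt. Then (\ref{defA}) reads $A_n=\EE\|S\wh Q\Gamma^{1/2}\|_{\HS}^2-\Theta_k$, and $a_k(S)=n\tr(S\mathcal AS^*)$. Thus $A_n-a_k(S)/n=\tr(S\mathcal MS^*)$. We sum (\ref{M}) over $v=S^*e_p$, $p\ge1$. Since $\sum_p\|S^*e_p\|_*^2=\sum_j\theta_jg_j^2$, we obtain (\ref{mainA}).

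For general $S$ we apply this to $S\Pi_p$ and let $p\to\infty$. It suffices to check that both $A_n$ and $a_k$ are continuous in $S\Gamma^{1/2}\in\HS$. By (\ref{K}), (\ref{poly}) and (\ref{F1}),
\[
|\ip v{\mathcal Av}|\le CtL\|v\|_*^2\le CtL\,\max_jg_j^2\,\|\Gamma^{1/2}v\|^2,
\]
which settles $a_k$. The quantity $(A_n+\Theta_k)^{1/2}$ is a seminorm in $S$. By the Cauchy--Schwarz inequality in (\ref{defA}),
\[
A_n+\Theta_k\le2\sum_j\theta_j+2\,\EE\Big[\tr(\Gamma\Gamma_n^\dag)\,\frac1n\sum_i\|SX_i\|^2\Big]\le Cn^2\sum_j\theta_j .
\]
Here we used Lemma \ref{crude} and (\ref{mink}), which extends to $S$ by Fatou's lemma. So this seminorm is continuous too.

(b) Let $E_{jp}=\ip{e_j}{Ee_p}$. Under (\ref{orth}), $n\,\EE(E_{jp}E_{p\ell})=\mathbf 1\{j=\ell\}\la_j\la_p\mu_{jp}$. Hence $\EE Q_2$ and $\EE(Q_1\Gamma Q_1)$ are diagonal in the basis $(e_j)$, and so is $\mathcal A$. Let $\sum'_p$ denote the sum over $p>k$ if $j\le k$, and over $p\le k$ if $j>k$. By the residue theorem, $\ip{e_j}{Q_1e_p}=-E_{jp}/|\la_j-\la_p|$ for these $p$, and it vanishes for the others. Likewise
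\begin{equation}\label{Q2}
\EE\ip{e_j}{Q_2e_j}=\pm\frac1n{\sum_p}'\mu_{jp}\frac{\la_j\la_p}{(\la_j-\la_p)^2},
\end{equation}
with the sign $+$ for $j\le k$ and $-$ for $j>k$. Therefore
\begin{align*}
n\ip{e_j}{\mathcal Ae_j}&=\la_j\sum_{\ell>k}\mu_{j\ell}\,\rho_{j\ell}^2&&(j\le k),\\
n\ip{e_\ell}{\mathcal Ae_\ell}&=\la_\ell\sum_{j\le k}\mu_{j\ell}\frac{\la_j^2-2\la_j\la_\ell}{(\la_j-\la_\ell)^2}=\la_\ell\sum_{j\le k}\mu_{j\ell}\,(1-\rho_{j\ell}^2)&&(\ell>k).
\end{align*}
Summing these entries with the weights $\|Se_j\|^2$ gives (\ref{closed}).

(c) Suppose that the scores are symmetric. The reflection $O$ which reverses $e_j$ preserves the law of the sample and its Gram matrix, commutes with $\Gamma$, and changes $\wh Q$ into $O\wh QO$. Hence $\EE(\wh Q\Gamma\wh Q)$ is diagonal, and so is $\mathcal M$. If instead the $Se_j$ are orthogonal, only the diagonal of $\mathcal M$ enters $\tr(S\mathcal MS^*)$. In both cases, passing again through $S\Pi_p$,
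\[
A_n-\frac{a_k(S)}n=\sum_j\|Se_j\|^2\epsilon_j=\sum_j\big(\|Se_j\|^2-w\big)\epsilon_j+w\sum_j\epsilon_j,\qquad \epsilon_j=\ip{e_j}{\mathcal Me_j}.
\]
By (\ref{M}), $|\epsilon_j|\le Ct^2L^3\la_jg_j^2$, which takes care of the first sum on the right.

For the second sum, the formulas in (b) give
\[
\tr\mathcal A=\frac1n\sum_{j\le k<\ell}\mu_{j\ell}\frac{\la_j\la_\ell}{\la_j-\la_\ell}=\sum_j(\la_j-1)\,\EE\ip{e_j}{Q_2e_j}.
\]
The projections $\Pi_k$ and $\wh\Pi_k$ have the same rank, so $\tr\Delta=0$ and
\[
\tr(\wh Q\Gamma\wh Q-Q\Gamma)=\tr(\Gamma\Delta)=\sum_j(\la_j-1)\ip{e_j}{\Delta e_j}.
\]
We may take expectations termwise, since $\|\Delta\|_{\mathcal L_1}\le2k$. By (\ref{lin}) with $u=v=e_j$,
\[
\Big|\sum_j\epsilon_j\Big|\le Ct^2L^2\sum_j|\la_j-1|\,\la_jg_j^2=Ct^2L^2r .
\]
This completes the proof.
\end{pf}

From now on we no longer normalize $\tau$, and constants may depend on the sequences $(\la_j)$ and $(\theta_j)$ when these are fixed.

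\begin{pf}[Proof of Corollary \ref{power}]
Condition (H2)(i) holds and $r_k\le CkL$, so Theorem \ref{main} applies for large $n$. By (\ref{gaps}),
\begin{equation}\label{gpow}
g_j\le C(j/k)^\alpha\ \ (j<k/2),\qquad g_j\le\frac{Ck}{|j-k|+1}\ \ (k/2\le j\le2k),\qquad g_j\le C\ \ (j>2k).
\end{equation}

\emph{The errors.} The right side of (\ref{mainB}) is $O(k^3L^5/n^3)=o(k^2/n^2)$. Since $\beta<2\alpha+1$, (\ref{gpow}) gives $\sum_j\theta_jg_j^2\le Ck^{2-\beta}$. The right side of (\ref{mainA}) is thus $O(k^{4-\beta}L^5/n^2)$. If $\beta>2$, this is $o(k^{2-\beta}/n)$ for $k\le n^{1/4}$ and $o(k^2/n^2)$ for $k>n^{1/4}$.

For symmetric scores we use part (c) with $w=\theta_k$. For $k/2\le j\le2k$ we have $|\theta_j-\theta_k\la_j/\tau|\le C\theta_k(|j-k|+1)/k$. The other indices contribute $O(k^{1-\beta})$. The infimum is therefore $O(k^{1-\beta}L)$, and the error is $O(k^{3-\beta}L^6/n^2)=o(k^{2-\beta}/n)$.

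\emph{The coefficients.} By independence,
\[
b_k=k^2+O(k)-2\sum_{j\le k<\ell}\rho_{j\ell},\qquad
a_k(S)=k\Theta_k+\sum_{j\le k<\ell}\rho_{j\ell}^2(\theta_j-\theta_\ell).
\]
For $j\le k<\ell$ we have $\rho_{j\ell}\le C(j/\ell)^\alpha\ell/(\ell-j)$ and $|\theta_j-\theta_\ell|\le Cj^{-\beta}(\ell-j)/\ell$. Write the two sums as $k^2$ times integrals over $(x,y)\in(0,1)\times(1,\infty)$, with $j=\lceil kx\rceil$ and $\ell=\lceil ky\rceil$. Then $\ell-j\ge k(y-x)/2$, so that
\[
\rho_{j\ell}\le\frac{Cy^{1-\alpha}}{y-x},\qquad
k^\beta\rho_{j\ell}^2|\theta_j-\theta_\ell|\le\frac{C\max(1,x^{2\alpha-\beta})\,y^{1-2\alpha}}{y-x}.
\]
Both bounds are integrable. By dominated convergence, the sum in $a_k(S)$ is equivalent to $c_2J_{\alpha,\beta}k^{2-\beta}$. Likewise, with the substitution $x=uy$,
\begin{equation}\label{cot}
\frac2{k^2}\sum_{j\le k<\ell}\rho_{j\ell}\to\int_0^1\!\!\int_1^\infty\frac{2\,dy\,dx}{(y/x)^\alpha-1}
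=\int_0^1\frac{u^{\alpha-2}-u^\alpha}{1-u^\alpha}\,du=\sum_{m\ge1}\frac2{\alpha^2m^2-1}=1-U_\alpha .
\end{equation}
Since $\Theta_k\sim c_2k^{1-\beta}/(\beta-1)$, the result follows.
\end{pf}

\begin{pf}[Proof of Corollary \ref{oracle}]
For Gaussian $X$, the residual $SQX+\varepsilon$ has mean zero and mean square norm $\sigma^2+\Theta_k$ given $\xi_1,\dots,\xi_k$. The mean of the inverse Wishart law then gives the classical formula (Breiman and Freedman, 1983)
\[
\mathcal R_n^*=\Theta_k+(\sigma^2+\Theta_k)\frac k{n-k-1}.
\]
Here $k\asymp n^{1/\beta}$, so Corollary \ref{power} applies. The limit follows by subtraction, since $(\beta-1)\Theta_k\sim\sigma^2k/n$.

As $x<1<y$ in the integral, $J_{\alpha,\beta}$ is strictly increasing in $\beta$. It is continuous by dominated convergence, and tends to infinity as $\beta\uparrow2\alpha+1$ by monotone convergence. For $\beta=\alpha$ the integrand is $y^{-\alpha}/((y/x)^\alpha-1)$, so $J_{\alpha,\alpha}<1-U_\alpha$ by (\ref{cot}). This gives $\beta_\alpha$. In the Brownian example, the substitution $x=uy$ gives $J_{2,4}=\frac12\int_0^1(1+u^2)du=2/3$.
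\end{pf}

\begin{pf}[Proof of Proposition \ref{sharp}]
(i) By (\ref{closed}), $a_k(S)=\sum_jd_j\|Se_j\|^2$, where
\[
d_j=\la_j\sum_{\ell>k}\rho_{j\ell}^2\quad(j\le k),\qquad d_\ell=\la_\ell\Big(k-\sum_{j\le k}\rho_{j\ell}^2\Big)\quad(\ell>k).
\]
We have $0\le d_j\le d_k$ for $j\le k$, and $|d_\ell|\le\la_{k}(k+\sum_{j\le k}\rho_{j,k+1}^2)$ for $\ell>k$. For fixed $m$, both $\rho_{k,k+m}/k$ and $\rho_{k+1-m,k+1}/k$ tend to $1/(\alpha m)$, and both are at most $1/m$. By dominated convergence,
\[
\max_j|d_j|\sim d_k\sim\frac{\pi^2}{6\alpha^2}\,k^2\la_k .
\]
By (\ref{gpow}), $\la_jg_j^2\le Ck^2\la_k$ for all $j$. So the right side of (\ref{mainA}) is at most $C\la_kk^4L^5/n^2$ on the unit ball. This proves the equivalent. It also shows that the supremum is $O(k^2\la_k/n)=o(k/n)$ when $k^2L^5\le n$.

On the other hand, Lemmas \ref{event}, \ref{window} and \ref{crude} give $\EE\|\Gamma^{1/2}\wh Q\|_\infty^2\le C\tau$, whence
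\begin{equation}\label{triv}
|A_n|\le C\la_k\|S\|_{\HS}^2 .
\end{equation}
When $k^2L^5>n$ we have $\la_k=o(k/n)$, because $\alpha>1$. This proves (i).

(ii) Here $a_k(S)/n=d_k/n\sim\pi^2M^2\la_k/(6\alpha^2)$. The constant in (\ref{triv}) does not depend on $M$. For large $M$ the left side of (\ref{mainA}) is therefore eventually at least $\la_k$, while its right side is $O(\la_kL^5)$.

(iii) Take $\la_j=1$ for $j\le k$ and $\la_j=\delta2^{-j}$ for $j>k$, with fixed Gaussian scores, and let $\delta\to0$. Then $r_k\to2k$ and $b_k\to k(k+1)$. Almost surely, $\tr(\Gamma\Gamma_n^\dag)$ tends to the trace of the inverse of the empirical second moment matrix of $\xi_1,\dots,\xi_k$. By Fatou's lemma,
\[
\liminf_{\delta\to0}\EE\tr(\Gamma\Gamma_n^\dag)\ge\frac{nk}{n-k-1}\ge k+\frac{k(k+1)}n+\frac{k(k+1)^2}{n^2}.
\]
Any small enough $\delta$ gives the claim.

(iv) Let $\la_j=e^{-4j^2}$ and let the $\xi_j$ be i.i.d.\ and symmetric. Let $|\xi_j|$ equal $0$ with probability $1/4$, equal $e^{-m^2}$ with probability $2^{-m-2}$ for each $m\ge1$, and take with probability $1/2$ the value which makes the variance one. Consider the event on which, in each of the $n$ observations, $|\xi_1|=e^{-m^2}$ and $\xi_2=\dots=\xi_m=0$. It has probability $2^{-3nm}$.

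On this event $X_i=\pm\sqrt{\la_1}\,e^{-m^2}e_1+O(e^{-2m^2})$, uniformly. For large $m$ it follows that
\[
\tr(\Gamma\Gamma_n^\dag)\ge\ip{\wh e_1}{\Gamma\wh e_1}/\wh\la_1\ge e^{2m^2}/2 .
\]
Since $2^{-3nm}e^{2m^2}\to\infty$ as $m\to\infty$, we conclude that $B_n=\infty$.
\end{pf}

\end{document}
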